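\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{method}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sr}{\mathbb{S}}
\newcommand{\Cr}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\Large Signal detection with jointly decorrelated classifiers:\\[3pt] the worst-case cost in sample size}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Resonance searches select events with a classifier that has been made independent of the invariant mass under the background. When a classifier has $d$ outputs, one would like to make the whole vector independent of the mass, so that no later combination of outputs can distort the spectrum. Chakravarti, Kania, Behnke, Kuusela and Wasserman note that their optimal transport method extends to this case. We determine how well any such extension can perform, when the background is known and events are selected using only the decorrelated output. The cost is the factor by which the sample size of the counting test must grow, relative to decorrelating each output separately. For the optimal transport map the cost is unbounded already at $d=2$: the map can erase a signal completely. For the best randomized method, which weights events, the worst-case cost is of order $\sqrt d$. It equals $\frac2\pi\sqrt d+O(1)$ if on average at most one of the $d$ original selections accepts a background event. An explicit algorithm attains this value. If each search must instead use a single fixed cut, the worst-case cost is $d$ up to logarithmic factors.
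\end{abstract}

\section{Introduction}

A new particle typically appears as a small excess of events in a window of the invariant mass, called the signal region. To make the excess visible, physicists first discard most of the background with a classifier. If the classifier depends on the mass, this step changes the shape of the background and can imitate or hide a signal. The effect is called \emph{sculpting}, and its removal is called \emph{decorrelation}.

Chakravarti et al.\ \cite{CKBKW} study a complete pipeline for this problem. Their CDOT algorithm transports the conditional background law of a classifier, given the mass, to its marginal law. They then cut on the transformed classifier and apply a counting test that treats the signal region as one bin. For a scalar classifier the transport map is increasing, so it preserves the ranking of events at each mass.

Modern taggers have many outputs, one for each candidate signal, and analysts combine them through vetoes, ratios and categories. Decorrelating each output separately does not protect these combinations. All of them are protected exactly when the outputs are \emph{jointly} independent of the mass. Lemma 3 of \cite{CKBKW} supplies a transport map that achieves this in any dimension, and the difficulty identified there is the cost of computing it. We show that there is also a statistical cost, and we find its size.

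Throughout, the background distribution is known, and the \emph{price} of joint decorrelation is the factor by which it increases the required sample size (Definition~\ref{def:price}). Our contributions are the following.
\begin{enumerate}
\item {\bf Failure of the Multivariate Transport Map:} With two outputs, the map can give a signal exactly the background distribution, although one of the original outputs isolates that signal arbitrarily well (Theorem~\ref{thm:ot}).
\item {\bf An Explicit Replacement:} A randomized weighting algorithm has price at most $3.7\sqrt d$ for any $d$ separately decorrelated nonnegative weights. If on average at most one weight is nonzero on a background event, its price is at most $\frac2\pi\sqrt d+3$ (Theorem~\ref{thm:upper}).
\item {\bf A Matching Lower Bound:} In an example satisfying the same condition, every method has price at least $\frac2\pi\sqrt d-16$ (Theorem~\ref{thm:lower}). When $d$ is the square of a prime power, merely preventing sculpting by \emph{pairs} of cuts can cost $(\sqrt d+1)/2$ (Theorem~\ref{thm:pairs}).
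\item {\bf A Separation Between Cuts and Weights:} With one fixed cut per output, the worst-case price is $d$ up to logarithmic factors. A signal-dependent choice between two thresholds restores the order $\sqrt d$, at all working points at once (Theorem~\ref{thm:cuts}).
\end{enumerate}

\subsection{Related work}

\subsubsection{Signal detection}

The efficiency of the counting test for a known or parametric background is proved in \cite{CKBKW}. Gambhir, Mastandrea and Thaler \cite{GMT} develop bump hunts in which events are weighted instead of cut. We allow both. Our measure of performance is the square of the usual significance improvement.

\subsubsection{Decorrelation}

{\bf Multivariate Outputs:} Klein and Golling \cite{KG} decorrelate with conditional normalizing flows. Algren, Raine and Golling \cite{ARG} compute the multivariate transport map with convex neural networks. They motivate it by its monotonicity and observe little loss for a three-class jet tagger. Theorem~\ref{thm:ot} shows that monotonicity gives no general guarantee of this kind.

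{\bf Fairness and Privacy:} Independence from a protected variable is also known as demographic parity or perfect privacy. Under squared loss, the optimal independent predictor is described by a Wasserstein barycenter \cite{Chzhen,LLR,XS}, and \cite{HRC} applies this to multi-task learning. The closest structural results are those of He, Sandomirskiy and Tamuz \cite{HST} and Strack and Yang \cite{SY}. The latter characterize all statistics independent of the protected variable as garblings of reordered quantile transforms. Lechner et al.\ \cite{LBAA} prove impossibility results for representations shared between tasks, under distribution shift or equalized odds. Ercan \cite[Section 29]{Ercan} studies when one representation is optimal for every task.

Our question is quantitative and concerns rare selections, for which additive losses in prediction error are small for trivial reasons and the relevant loss is multiplicative. We know of no earlier bound on this loss beyond the elementary upper bound $d$ in \eqref{eq:trivial}.

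\section{Background and signal models}\label{sec:models}

An event is a pair $(X,M)$, where $M$ is the mass and $X$ lies in a standard Borel space. The background law is $\P_b$, and $B$ denotes the background law of $M$, which we assume has no atoms. The mass range is split into a signal region $\Sr$ and a control region $\Cr$, with $0<B(\Sr)<1$. A \emph{signal} is any law $\P_s$ with a bounded density with respect to $\P_b$ and with $\P_s(M\in\Sr)=1$. Classifiers may depend on $M$, since $M$ can be appended to $X$. We write $[d]=\{1,\dots,d\}$ and $I(\cdot)$ for an indicator.

The upper bounds hold for every background. The negative results use three models, which can be built over any $B$ and $\Sr$. In each model $X$ is independent of $M$ under the background, and $\Sr$ is divided into finitely many bins with prescribed conditional probabilities. Masses in $\Cr$ are treated like those in the first bin.

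\medskip
{\bf Model A (Two Outputs):} Divide $\Sr$ into $K\ge2$ equally likely bins, and let $k(M)\in[K]$ be the bin index. Let $X=(X_0,\xi_1,\xi_2)$ be uniform on $[K]\times[0,1]^2$, and set
\[
h=(h_1,h_2)=\frac1{K+1}\left(X_0+\frac{\xi_1}4,\ \frac{I(X_0=k(M))+\xi_2}4\right).
\]
Signal $s_1$ has density proportional to $h_1I(M\in\Sr)$. Signal $s_2$ is the background conditioned on $\{M\in\Sr,\ X_0=k(M)\}$. On $\Sr$, the likelihood ratio of $s_j$ is a nondecreasing function of $h_j$, so $h_j$ is an optimal classifier for $s_j$. Each $h_j$ is independent of $M$ under the background.

\medskip
{\bf Model B (Random Partitions):} Fix $0<\epsilon\le1/d$. Let $T>0$ satisfy $\P(T>t)=1/(1+t^2)$, put $R=\min\{d,\lceil\sqrt d\,T\rceil\}$, and let $\sigma$ be an independent uniform permutation of $[d]$. Use one bin for each value of $(R,\sigma)$, so that $(R,\sigma)$ is a function of $M$ and has this law given $M\in\Sr$. A bin partitions the outputs into the groups
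\[
\Gamma_i=\{j\in[d]:\sigma(j)\equiv i \pmod R\},\qquad i\in[R].
\]
Let $\P_b(X=i)=\epsilon$ for $i\in[d]$, with the remaining probability on $X=0$. The $j$th selection is $W_j=I(1\le X\le R,\ j\in\Gamma_X)$.

\medskip
{\bf Model C (Affine Plane):} Let $q$ be a prime power, $d=q^2$, $1\le K\le q+1$ and $0<\epsilon\le1/q$. Identify $[d]$ with the plane $\mathbb F_q^2$. Divide $\Sr$ into $K$ equally likely bins, and assign to each bin a different class of $q$ parallel lines. Let $\P_b(X=i)=\epsilon$ for $i\in[q]$, with the remaining probability on $X=0$. Set $W_j=1$ if $X\ge1$ and the point $j$ lies on the $X$th line of the class assigned to $M$, and $W_j=0$ otherwise.

\medskip
In Models B and C we have $\P_b(W_j=1\mid M)=\epsilon$, so no single selection sculpts. Signal $s_j$ is the background conditioned on $\{M\in\Sr,\ W_j=1\}$.

\section{Methods}

Procedures may use a random seed that is independent of the event. A \emph{weight} is a nonnegative function $V$ of the event and the seed with $0<\E_bV^2<\infty$. A \emph{cut} is a weight with values in $\{0,1\}$. A statistic is \emph{decorrelated} if it is independent of $M$ under $\P_b$. The \emph{gain} of a weight for a signal $s$ is
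\[
G_s(V)=\frac{(\E_sV)^2}{\E_bV^2}.
\]
For a cut, this is the squared signal efficiency divided by the background efficiency. Accepting every event has gain $1$. The following standard calculation shows that a gain of $G$ is worth a sample $G$ times larger. Its proof is in Appendix~\ref{app:ot}.

\begin{lemma}\label{lem:gain}
Consider $n$ independent events from $(1-\lambda)\P_b+\lambda\P_s$.
\begin{enumerate}
\item[(a)] If $V$ is a decorrelated weight and $\lambda=c/\sqrt n$ with $c\ge0$ fixed, then
\[
\frac{\sum_{i=1}^nV^{(i)}\{I(M^{(i)}\in\Sr)-B(\Sr)\}}{\sqrt{B(\Sr)B(\Cr)\sum_{i=1}^n (V^{(i)})^2}}
\ \overset{d}{\to}\ \mathcal N\left(c\sqrt{G_s(V)\frac{B(\Cr)}{B(\Sr)}},\ 1\right).
\]
\item[(b)] Let $Z$ be a decorrelated statistic, and let $M^\circ$ be the mass with $\Sr$ collapsed to one point. The Fisher information for $\lambda$ at $0$ in $(Z,M^\circ)$ is $\max_gG_s(g(Z))/B(\Sr)-1$, where the maximum is over weights $g(Z)$.
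\end{enumerate}
\end{lemma}

For a cut, the statistic in (a) is the known-background counting statistic of \cite{CKBKW} on the selected events, with its variance evaluated under the null. The censored mass in (b) is the information that their likelihood uses.

We call $W=(W_1,\dots,W_d)$ \emph{separately decorrelated} if each $W_j$ is a decorrelated weight that is a function of $(X,M)$. Such a vector results from applying scalar CDOT to each output and then choosing a cut or a weight for it. We call a vector of weights $V$ \emph{jointly decorrelated} if the whole vector is independent of $M$ under $\P_b$. This covers all weights $V_j=g_j(Z)$ computed from a decorrelated statistic $Z$ of any dimension, however $Z$ was trained.

\begin{definition}[Price]\label{def:price}
The price of $V$ relative to $W$ is the smallest $c\in[0,\infty]$ such that $G_s(V_j)\ge G_s(W_j)/c$ for every $j$ and every signal $s$. We write $\kappa(W)$ for the infimum of this price over jointly decorrelated $V$.
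\end{definition}

If $J$ is uniform on $[d]$, then $V_j=W_jI(J=j)$ is jointly decorrelated and has gain $G_s(W_j)/d$. Hence
\begin{equation}\label{eq:trivial}
\kappa(W)\le d .
\end{equation}

\subsection{Joint decorrelation via optimal transport}

Let $T_m$ be the optimal transport map, for quadratic cost, from the background law of $h$ given $M=m$ to the background law of $h$. By Lemma 3 of \cite{CKBKW}, $T_M(h)$ is the decorrelated vector with the law of $h$ that is closest to $h$ in mean square. It can nevertheless do much worse than \eqref{eq:trivial}.

\begin{theorem}\label{thm:ot}
In Model A, a decorrelated cut on $h_2$ has gain $K$ for the signal $s_2$. In contrast, $T_M(h)$ has the same law under $s_2$ as under the background. Thus every weight computed from $T_M(h)$ has gain at most $1$ for $s_2$.
\end{theorem}

The proof is in Appendix~\ref{app:ot}. The map preserves the coarse value of the output with the larger scale, and independence then forces it to discard the other signal. Scalar CDOT has no such problem, because the cuts it produces do not depend on the scale of the classifier.

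\subsection{Joint decorrelation via sampling one output}

For intuition, suppose that an event passes $k$ of $d$ tight cuts. We could report one of these $k$ cuts at random, which keeps a fraction $1/k$ of the gain. We could instead report only that the event passed some cut, which keeps a fraction of about $k/d$. The better of the two keeps at least $1/\sqrt d$.

Algorithm~\ref{alg} in Appendix~\ref{app:upper} combines both reports. It samples one output, and reports its index, its value, and a noisy measure of its sampling probability. Events that report nothing are given artificial reports, chosen so that the overall law does not depend on the mass. No multivariate transport problem is solved.

\begin{theorem}\label{thm:upper}
Let $W$ be separately decorrelated, and put $\eta(W)=\max\{1,\sum_j\P_b(W_j>0)\}$. Then
\[
\kappa(W)\le\frac2\pi\sqrt d+3\min\{\eta(W),\sqrt d\}.
\]
\end{theorem}

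The construction uses no signal model. It satisfies $\E[V_j\mid X,M]\ge W_j$ event by event, so its guarantee also covers signals for which the classifiers were not trained.

\section{Lower bounds}

The proofs of the lower bounds are in Appendix~\ref{app:lower}.

\subsection{Arbitrary decorrelation methods}

\begin{theorem}\label{thm:lower}
In Model B with $d\ge100$, every jointly decorrelated $V$ satisfies
\[
\frac1d\sum_{j=1}^d\frac{G_{s_j}(V_j)}{G_{s_j}(W_j)}\le\frac{\pi}{2\sqrt d}+\frac{39}d .
\]
\end{theorem}

Model B has $\eta(W)=1$. The reciprocal of the right-hand side is at least $\frac2\pi\sqrt d-156/\pi^2$, which exceeds $\frac2\pi\sqrt d-16$. The last quantity is negative for $d<100$. Together with Theorem~\ref{thm:upper}, this gives our main result.

\begin{corollary}\label{cor}
For every $d$, with the supremum taken over backgrounds and separately decorrelated $W$,
\[
\frac2\pi\sqrt d-16\ \le\ \sup_{\eta(W)=1}\kappa(W)\ \le\ \frac2\pi\sqrt d+3 .
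\]
Without the restriction on $\eta(W)$, the supremum is at most $3.7\sqrt d$.
\end{corollary}

Theorem~\ref{thm:lower} holds even if the $d$ signals are known when $V$ is designed. It is also not specific to the counting statistic. Given any decorrelated $Z$, apply the theorem to the maximizers in Lemma~\ref{lem:gain}(b). For some $j$, the Fisher information in $(Z,M^\circ)$ is then smaller than that in $(W_j,M^\circ)$ by a factor of at least $\frac2\pi\sqrt d-16$.

\subsection{Pairs of cuts}

Model B has very many bins, and joint independence is a strong requirement. Neither is needed for a price of order $\sqrt d$. Suppose we only ask that
\begin{equation}\label{eq:pairs}
\E_b[V_iV_j\mid M]\quad\text{is constant for all } i,j\in[d].
\end{equation}
For cuts, this says that no single cut and no intersection of two cuts sculpts.

\begin{theorem}\label{thm:pairs}
In Model C, every vector of weights satisfying \eqref{eq:pairs} has price at least $qK/(q+K-1)$, and a jointly decorrelated vector attains this value. For $K=q+1$ the value is $(\sqrt d+1)/2$.
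\end{theorem}

For example, nine outputs and four mass bins can double the required sample size.

\subsection{Cuts instead of weights}

The pipeline of \cite{CKBKW} uses cuts. Its price depends on whether the threshold may be adapted to the signal. Part (b) below is stated for the conditional ranks $U_j=1-F_{h_j\mid M}(h_j)$ that scalar CDOT computes from continuous outputs, and is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:cuts}
\begin{enumerate}
\item[(a)] In Model B, every jointly decorrelated vector of cuts has price at least $d/(18\log_2(2d))^2$. For any separately decorrelated cuts, some jointly decorrelated cuts have price at most $d$.
\item[(b)] Let $U_1,\dots,U_d$ each be uniform on $(0,1)$ given $M$ under the background, and let $k=\lceil\sqrt d\rceil$. There is a decorrelated vector of scores $(Q_1,\dots,Q_d)$ such that, for every $j$, every $\epsilon\in(0,1]$ and every signal $s$,
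\[
\max_{t\in\{\epsilon/k,\ k\epsilon\}}G_s\big(I(Q_j\le t)\big)\ \ge\ \frac{G_s\big(I(U_j\le\epsilon)\big)}{16k}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

Decorrelating a $d$-output tagger once, for all later uses, costs a factor of order $\sqrt d$ in sample size in the worst case, or $d^{1/4}$ in expected significance. The multivariate transport map can lose arbitrarily more. It is therefore worth comparing its gain for each signal with that of scalar CDOT.

These are worst-case statements. In our examples the dependence between the outputs changes substantially across the signal region, so there is no conflict with the favorable experiment in \cite{ARG}. The lower bounds concern selections computed from a common decorrelated output. An analyst who can run scalar CDOT afresh on each final discriminant avoids them. A test that combines the output with the exact mass inside the signal region may also avoid them.

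We have not determined the leading constant when $\eta(W)$ is of order $\sqrt d$ or larger, or the power of the logarithm in Theorem~\ref{thm:cuts}(a). We have also treated the background as known. This only strengthens the lower bounds, but an implementation of Algorithm~\ref{alg} would have to estimate the law of its artificial reports from simulation, and we have not analyzed that error.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{The gain and the transport map}\label{app:ot}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
(a) By decorrelation, $V\{I(M\in\Sr)-B(\Sr)\}$ has background mean $0$ and background variance $B(\Sr)B(\Cr)\E_bV^2$. Its mean under the mixture is $\lambda B(\Cr)\E_sV$. The mixture density with respect to $\P_b$ tends to $1$ uniformly. The Lindeberg central limit theorem therefore applies to the numerator, and the weak law of large numbers applies to the denominator. Slutsky's theorem gives the claim.

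(b) Let $\ell$ be the likelihood ratio of $Z$ between signal and background. The likelihood ratio of $(Z,M^\circ)$ is $\ell(Z)I(M\in\Sr)/B(\Sr)$. The score at $\lambda=0$ is this ratio minus one, and its second moment is $\E_b\ell(Z)^2/B(\Sr)-1$. By Cauchy--Schwarz, $G_s(g(Z))\le\E_b\ell(Z)^2$, with equality at $g=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
The cut $h_2>1/(4K+4)$ coincides almost surely with $X_0=k(M)$. It has signal efficiency $1$ and background efficiency $1/K$ at every mass, so its gain is $K$.

Multiply $h$ by $K+1$, which only rescales the transport problem. Let $\mu_m$ be its conditional background law and $\mu$ its marginal law. Since $\mu_m$ has a density and bounded support, the optimal coupling is unique and is induced by a map \cite{Brenier}. Both laws give probability $1/K$ to each of the boxes
\[
H_i=[i,i+\tfrac14]\times[0,\tfrac12],\qquad i\in[K].
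\]
Each box has squared diameter $5/16$. Distinct boxes are at squared distance at least $9/16$.

Let $\gamma$ be the optimal coupling, and suppose that it moves total mass $a>0$ between distinct boxes. The mass leaving $H_i$ and the mass entering $H_i$ both equal $1/K-\gamma(H_i\times H_i)$. We may therefore recouple all of this mass within boxes. Its cost falls from at least $9a/16$ to at most $5a/16$, a contradiction. Hence $Z=T_M(h)$ lies in $H_{X_0}$ almost surely.

Under the background, $Z$ has law $\mu$ and is independent of $M$. For any Borel set $E$,
\[
\P_{s_2}(Z\in E)=K\,\P_b\big(Z\in E\cap H_{k(M)}\mid M\in\Sr\big)=\sum_{i=1}^K\mu(E\cap H_i)=\mu(E).
\]
Consequently $G_{s_2}(g(Z))=(\E_bg(Z))^2/\E_bg(Z)^2\le1$.
\end{proof}

\section{Derivation of the algorithm}\label{app:upper}

\subsection{Removing the dependence on the mass}

The following device is the residual step of the usual maximal coupling. The symbol $\varnothing$ stands for an empty report.

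\begin{lemma}\label{lem:pad}
Let $Y$ take values in $\mathcal Y\cup\{\varnothing\}$, where $\mathcal Y$ is standard Borel. Let $\mu_m$ be the restriction to $\mathcal Y$ of its background law given $M=m$. Suppose that $\mu_m\le\nu$ for almost every $m$, where $\nu(\mathcal Y)\le1$. Then there is a decorrelated $Z$ such that $Z=Y$ whenever $Y\ne\varnothing$, and the background law of $Z$ on $\mathcal Y$ is $\nu$.
\end{lemma}

\begin{proof}
Extend $\nu$ to a probability measure by placing the missing mass on $\varnothing$. Then $\nu-\mu_m$ is a nonnegative measure of total mass $\P_b(Y=\varnothing\mid M=m)$. When $Y=\varnothing$, draw $Z$ from the normalization of $\nu-\mu_M$. The conditional law of $Z$ is $\mu_m+(\nu-\mu_m)=\nu$.
\end{proof}

\subsection{Weights}

For $u\ge0$ define
\[
A(u)=\frac2\pi\arctan(\sqrt d\,u),\qquad \beta(u)=\frac{\mathrm d}{\mathrm du}\big[u(1-A(u))\big].
\]
Then $\beta(u)=f(\sqrt d\,u)$, where $f(x)=1-\frac2\pi\big(\arctan x+\frac x{1+x^2}\big)$. We have $f(0)=1$, $f(\infty)=0$ and $f'(x)=-\frac4\pi(1+x^2)^{-2}$. Thus $0\le\beta\le1-A$. Two integrations by parts give
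\[
\int_0^\infty f^2=\frac8\pi\int_0^\infty\frac{xf(x)}{(1+x^2)^2}\,\mathrm dx=\frac4\pi\left(1-\frac4\pi\int_0^\infty\frac{\mathrm dx}{(1+x^2)^3}\right)=\frac1\pi,
\]
since the last integral is $3\pi/16$. Using also $\int_0^\infty(1+x^2)^{-2}\mathrm dx=\pi/4$, we obtain
\begin{equation}\label{eq:integrals}
\int_0^\infty A'(u)^2\,\mathrm du=\frac{\sqrt d}\pi,\qquad d\int_0^\infty\beta(u)^2\,\mathrm du=\frac{\sqrt d}\pi .
\end{equation}

\begin{method}\label{alg}
Input: nonnegative $W_1,\dots,W_d$, each decorrelated, with $\E_bW_j^2\le1$. Write $\eta=\eta(W)$ and $a=A(1/\eta)$.\\
Output: a decorrelated vector $V$.
\begin{enumerate}
\item For $\tau\ge0$, define $p_j(\tau)\in[0,1/\eta]$ by $A(p_j(\tau))=a(1-\tau/W_j)_+$ if $W_j>0$, and by $p_j(\tau)=0$ otherwise. Take the smallest $\tau\ge0$ with $\sum_jp_j(\tau)\le1$, and put $p_j=p_j(\tau)$.
\item Choose index $i$ with probability $p_i$, draw $u$ uniformly from $(0,p_i)$, and set $Y=(i,W_i,u)$. With the remaining probability set $Y=\varnothing$.
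\item Obtain $Z$ from Lemma~\ref{lem:pad} with $\nu=\sum_i\delta_i\otimes F_i\otimes\mathrm{Leb}_{(0,1/\eta)}$, where $F_i$ is the background law of $W_i$ restricted to $(0,\infty)$.
\item If $Z=(i,w,u)$, set $V_j=w\,\{I(i=j)A'(u)/a+\beta(u)\}$ for each $j$. If $Z=\varnothing$, set $V=0$.
\end{enumerate}
\end{method}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} is well defined. Its output is decorrelated and satisfies
\[
\E[V_j\mid X,M]\ge W_j,\qquad \E_bV_j^2\le(1+a^{-2})\frac{\sqrt d}\pi+2-a .
\]
\end{lemma}

\begin{proof}
Each $p_j(\tau)$ is continuous and nonincreasing, and vanishes for large $\tau$. So $\tau$ exists, and either $\tau=0$ or $\sum_jp_j=1$. In both cases $\tau\sum_jp_j=\tau$.

The total mass of $\nu$ is $\sum_i\P_b(W_i>0)/\eta\le1$. For $g\ge0$ with $g(\varnothing)=0$,
\begin{align*}
\E_b[g(Y)\mid M]&=\sum_i\E_b\Big[\int_0^{p_i}g(i,W_i,u)\,\mathrm du\ \Big|\ M\Big]\\
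&\le\sum_i\E_b\Big[I(W_i>0)\int_0^{1/\eta}g(i,W_i,u)\,\mathrm du\ \Big|\ M\Big]=\int g\,\mathrm d\nu .
\end{align*}
The last step uses only that each $W_i$ is decorrelated. Thus Lemma~\ref{lem:pad} applies, and $V$ is decorrelated.

Artificial reports contribute a nonnegative amount to $V_j$. Dropping them and integrating over $u$ gives
\[
\E[V_j\mid X,M]\ge W_j\frac{A(p_j)}a+\sum_iW_i\,p_i\,(1-A(p_i)).
\]
The first term equals $(W_j-\tau)_+$. If $p_i>0$, then $W_i(1-A(p_i))\ge W_i(1-A(p_i)/a)=\tau$. The sum is therefore at least $\tau\sum_ip_i=\tau$, and $(W_j-\tau)_++\tau\ge W_j$.

Finally, $Z$ has law $\nu$ away from $\varnothing$, so
\begin{align*}
\E_bV_j^2&=\sum_i\E_bW_i^2\int_0^{1/\eta}\big\{I(i=j)A'/a+\beta\big\}^2\\
&\le\frac1{a^2}\int_0^\infty A'^2+d\int_0^\infty\beta^2+\frac2a\int_0^{1/\eta}A'(1-A).
\end{align*}
The last term equals $2-a$, and the first two are given by \eqref{eq:integrals}.
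\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Gains are invariant under scaling, so assume $\E_bW_j^2=1$. If $\E[V_j\mid X,M]\ge W_j$ and $\E_bV_j^2\le c$ for all $j$, then $V$ has price at most $c$.

Suppose first that $\eta\le\sqrt d$. Then $\delta=1-a=\frac2\pi\arctan(\eta/\sqrt d)$ is at most $1/2$ and at most $2\eta/(\pi\sqrt d)$. By convexity, $(1-\delta)^{-2}\le1+6\delta$ on $[0,1/2]$. Lemma~\ref{lem:alg} gives
\[
\E_bV_j^2\le\frac2\pi\sqrt d+\frac{12}{\pi^2}\eta+\frac32\le\frac2\pi\sqrt d+3\eta .
\]

For general $\eta$, run the algorithm on $\widetilde W_j=W_jI(W_j>d^{1/4})$, and call the output $\widetilde V$. Markov's inequality gives $\eta(\widetilde W)\le\sqrt d$, so the corresponding $a$ is at least $1/2$. Put $V_j=\max\{d^{1/4},\widetilde V_j\}$. This vector is decorrelated, and $\E[V_j\mid X,M]\ge\max\{d^{1/4},\widetilde W_j\}\ge W_j$. For $d\ge3$,
\[
\E_bV_j^2\le\sqrt d+\frac5\pi\sqrt d+\frac32\le\frac2\pi\sqrt d+3\sqrt d .
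\]
For $d\le2$ the theorem follows from \eqref{eq:trivial}.
\end{proof}

\subsection{Two thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}(b)]
Let $\mathcal J$ contain the indices of the $k$ smallest ranks, with ties broken by index, and let $U_{(k)}$ be the $k$th smallest rank. We construct two decorrelated statistics.

First, let $F(\cdot\mid M)$ be the conditional background distribution function of $U_{(k)}$. It is continuous, because $U_{(k)}$ always equals one of the $U_j$. Markov's inequality, applied to the number of ranks below $t$, gives $F(t\mid M)\le td/k\le kt$. Hence $D=F(U_{(k)}\mid M)$ is uniform and decorrelated, and $D\le kU_{(k)}$.

Second, draw $J$ uniformly from $\mathcal J$. Set $Y=(J,U_J)$ if $U_J\le1/k$, and $Y=\varnothing$ otherwise. Given $M$, the law of $Y$ on $[d]\times(0,1/k]$ is dominated by the measure $\nu$ of constant density $1/k$. Its total mass is $d/k^2\le1$. Let $Z$ be given by Lemma~\ref{lem:pad}.

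Now toss a fair coin. On heads, set $Q_j=D$ for all $j$. On tails, set $Q_j=u/k$ if $Z=(j,u)$, and $Q_j=1$ otherwise. The vector $Q$ is decorrelated, and $0<\P_b(Q_j\le t)\le t$ for $0<t<1$.

Let $e=\P_s(U_j\le\epsilon)$, so that the original gain is $e^2/\epsilon$. If $\epsilon\ge1/k$, the threshold $k\epsilon$ accepts every event and has gain $1\ge e^2/(k\epsilon)$. Otherwise write $e=e_1+e_2$, where $e_1=\P_s(U_j\le\epsilon,\ j\in\mathcal J)$. On tails, the threshold $\epsilon/k$ accepts whenever $J=j$ and $U_j\le\epsilon$. Its signal efficiency is thus at least $e_1/(2k)$, and its gain is at least $e_1^2/(4k\epsilon)$. If $U_j\le\epsilon$ and $j\notin\mathcal J$, then $D\le k\epsilon$. The threshold $k\epsilon$ thus has signal efficiency at least $e_2/2$ and gain at least $e_2^2/(4k\epsilon)$. The claim follows from $\max\{e_1,e_2\}\ge e/2$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

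In Models B and C, we write $\P$ and $\E$ for the background conditioned on $M\in\Sr$. This conditioning preserves joint decorrelation and \eqref{eq:pairs}, and in either case it leaves $\E_bV_j^2$ unchanged. Since $G_{s_j}(W_j)=1/\epsilon$,
\[
\rho_j:=\frac{G_{s_j}(V_j)}{G_{s_j}(W_j)}=\frac{(\E W_jV_j)^2}{\epsilon\,\E V_j^2}.
\]
In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:pairs} we multiply each $V_j$ by the constant $\E[W_jV_j]/\E V_j^2$. This preserves the hypotheses and gives $\E\ip WV=\E\|V\|^2=\epsilon\sum_j\rho_j$. For the rescaled vector and any $\Lambda\ge0$,
\begin{equation}\label{eq:reduction}
(\E\ip WV)^2\le\epsilon\Lambda\,\E\|V\|^2\quad\Longrightarrow\quad\sum_j\rho_j\le\Lambda .
\end{equation}

We also use Hoeffding's comparison \cite[Theorem 4]{Hoeffding}: the expectation of a continuous convex function of a sum of $k$ draws from a finite population is no larger without replacement than with replacement.

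\subsection{Correlation with a random group}

A unit vector can have a sum close to $1$ over one group of any partition, by concentrating on a single coordinate. The next lemma shows that a centered unit vector can rarely do better against a random partition.

\begin{lemma}\label{lem:subset}
Let $v\in\mathbb R^d$ satisfy $\sum_jv_j=0$ and $\|v\|=1$. Let $\Gamma$ be a uniform $k$-subset of $[d]$, and put $\theta=k/d$ and $y=\sum_{j\in\Gamma}v_j$. Then
\[
\E\big[(y-1)_++(y-1)_+^2\big]\le3\theta^2 .
\]
\end{lemma}

\begin{proof}
The integrand is convex and equals $y(y-1)_+$. By Hoeffding's comparison we may take $y=\sum_{l=1}^kv_{J_l}$, with $J_1,\dots,J_k$ independent and uniform on $[d]$. Put $y'=y-v_{J_1}$. By symmetry, and because $v_{J_1}$ is centered and independent of $y'$,
\begin{align*}
\E[y(y-1)_+]&=k\,\E\big[v_{J_1}\{(y'+v_{J_1}-1)_+-(y'-1)_+\}\big]\\
&=\theta\sum_jv_j^2\int_0^1\P(y'+tv_j>1)\,\mathrm dt .
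\end{align*}
It suffices to bound each integral by $3\theta$.

Fix $j$, and note that $|v_j|<1$. Let $y''=\sum_{l\ge2}v_{J_l}I(J_l\ne j)$ and $\theta'=(k-1)/d$. Then
\[
\P(y'\ne y'')\le\theta,\qquad \E y''=-\theta'v_j,\qquad \operatorname{Var}y''\le\theta(1-v_j^2).
\]
The event $y''+tv_j>1$ says that $y''-\E y''$ exceeds $1-(t-\theta')v_j$. This level is at least $1-t|v_j|$ if $v_j\ge0$, and at least $1-(1-t)|v_j|$ if $v_j<0$. In both cases Chebyshev's inequality gives
\[
\int_0^1\P(y''+tv_j>1)\,\mathrm dt\le\int_0^1\frac{\theta(1-v_j^2)}{(1-t|v_j|)^2}\,\mathrm dt=\theta(1+|v_j|)\le2\theta .
\]
Adding $\P(y'\ne y'')$ completes the proof.
\end{proof}

\subsection{The sharp constant}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $\P$, the variables $V$, $R$ and $\sigma$ are mutually independent. Every group has size at most $d/R+1\le2d/R$. Write
\[
V=a\,\one/\sqrt d+b\,v,\qquad a^2+b^2=\|V\|^2,
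\]
where $a,b\ge0$ and the centered unit vector $v$ are functions of $V$. (If $b=0$, use any fixed $v$.) Define
\[
\chi=I(1\le X\le R),\qquad N=\chi\,(d/R+1),\qquad \Delta=\max_{i\le R}\Big(\sum_{j\in\Gamma_i}v_j-1\Big)_+ .
\]
Then $\ip WV\le aN/\sqrt d+b\,\chi(1+\Delta)$. Conditioning on $V$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
(\E\ip WV)^2\le\E\|V\|^2\left\{\frac1d\,\E\big[\E(N\mid V)^2\big]+\E\big[\E(\chi+\chi\Delta\mid V)^2\big]\right\}.
\end{equation}

\emph{The terms containing $\Delta$.} Given $V$ and $R$, each $\Gamma_i$ is a uniform subset of its size. By Lemma~\ref{lem:subset},
\[
\E(\Delta+\Delta^2\mid V,R)\le3\sum_{i\le R}(|\Gamma_i|/d)^2\le6/R .
\]
Put $g=\E(\chi\mid V)$, so that $\E g=\epsilon\,\E R$. We have $\E(\chi\Delta\mid V)\le\E(\Delta\mid V)$ and $\E(\chi\Delta\mid V)^2\le g\,\E(\Delta^2\mid V)$. Expanding the square therefore gives
\begin{equation}\label{eq:delta}
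\E\big[\E(\chi+\chi\Delta\mid V)^2\big]\le\E g^2+12\,\epsilon\,\E[R]\,\E[1/R].
\end{equation}

\emph{The main terms.} Let $g_r=\E(\chi\mid V,R=r)$, a function of $V$ with values in $[0,1]$. Since $V$ is independent of $R$, we have $\E g_r=\epsilon r$, and hence $\E[g_rg_{r'}]\le\epsilon\min(r,r')$. For the same reason,
\[
g=\sum_r\P(R=r)\,g_r,\qquad \E(N\mid V)=\sum_r\P(R=r)\,(d/r+1)\,g_r .
\]
Let $R'$ be an independent copy of $R$. It follows that $\E g^2\le\epsilon\,\E\min(R,R')$ and
\[
\frac1d\,\E\big[\E(N\mid V)^2\big]\le\frac\epsilon d\,\E\Big[\Big(\frac dR+1\Big)\Big(\frac d{R'}+1\Big)\min(R,R')\Big]\le\epsilon\Big(\E\frac d{\max(R,R')}+3\Big).
\]

\emph{The law of $R$.} The variables $T$ and $1/T$ have the same law. Moreover, $\E T=\pi/2$, and $\E\min(T,T')=\int_0^\infty(1+t^2)^{-2}\mathrm dt=\pi/4$ for an independent copy $T'$. Since $R\le1+\sqrt d\,T$ and $d/R\le1+\sqrt d/T$,
\[
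\max\Big\{\E\min(R,R'),\ \E\frac d{\max(R,R')}\Big\}\le1+\frac\pi4\sqrt d,\qquad
\E[R]\,\E[1/R]\le\Big(\frac\pi2+\frac1{\sqrt d}\Big)^2 .
\]
For $d\ge100$, twelve times the last expression is below $34$. Using \eqref{eq:delta}, the braces in \eqref{eq:cs} are thus at most $\epsilon(\frac\pi2\sqrt d+39)$. Now apply \eqref{eq:reduction}.
\end{proof}

\subsection{The affine plane}

The next proof is a second-moment argument of the kind behind the Johnson bound in coding theory \cite{Johnson}.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\Pi_0$ be the orthogonal projection of $\mathbb R^d$ onto the constant vectors. For $k\in[K]$, let $\Pi_k$ project onto the span of the vectors $\one_\ell-\one/q$, where $\ell$ ranges over the lines of class $k$. Two nonparallel lines meet in exactly one point, so $\ip{\one_\ell-\one/q}{\one_{\ell'}-\one/q}=0$. Thus $\Pi_0,\dots,\Pi_K$ have mutually orthogonal ranges. Since $\|\one/q\|=1$ and $\|\one_\ell-\one/q\|^2=q-1$, in bin $k$ we have
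\[
\ip WV\le I(X\ge1)\big(\|\Pi_0V\|+\sqrt{q-1}\,\|\Pi_kV\|\big).
\]
By \eqref{eq:pairs}, each $t_k=\E(\|\Pi_kV\|^2\mid M)$ is a constant, and $\sum_{k=0}^Kt_k\le\E\|V\|^2$. Two applications of Cauchy--Schwarz give
\[
(\E\ip WV)^2\le q\epsilon\Big(\sqrt{t_0}+\frac{\sqrt{q-1}}K\sum_{k=1}^K\sqrt{t_k}\Big)^2\le q\epsilon\Big(1+\frac{q-1}K\Big)\E\|V\|^2 .
\]
By \eqref{eq:reduction}, the average of the $\rho_j$ is at most $\rho:=(q+K-1)/(qK)$. The price is therefore at least $1/\rho$.

To attain it, let $Z$ be a uniform point of the selected line if $X\ge1$, and let $Z=\varnothing$ otherwise. Each point has probability $\epsilon/q$ at every mass, so $Z$ is decorrelated. Set $V_j=1$ if $Z=j$. Set $V_j=1/K$ if $Z$ is another point and the line through $Z$ and $j$ belongs to one of the $K$ classes. Set $V_j=0$ otherwise. When $W_j=1$,
\[
\E[V_j\mid X,M]=\frac1q+\frac{q-1}{qK}=\rho .
\]
Also $\E_bV_j^2=\frac\epsilon q\big(1+\frac{q-1}K\big)=\rho\,\E_bW_j^2$. Hence $G_s(V_j)\ge\rho\,G_s(W_j)$ for every signal.
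\end{proof}

\subsection{Fixed cuts}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}(a)]
The construction in \eqref{eq:trivial} turns cuts into cuts, which proves the second statement. For the first, let $V$ be a jointly decorrelated vector of cuts with price $c$. We may assume $c\le d$. Put $L=\log_2(2d)$ and $t_j=\E V_j/\epsilon>0$.

For $r\in[d]$, consider the signal obtained by conditioning the background on $\{M\in\Sr,\ R=r,\ W_j=1\}$. For this signal $W_j$ has gain $1/\epsilon$, and $V_j$ has efficiency $e_{jr}=\E(W_jV_j\mid R=r)/\epsilon$. Therefore
\begin{equation}\label{eq:eff}
\sqrt{t_j/c}\le e_{jr}\le\min(1,t_j).
\end{equation}
In particular $1/c\le t_j\le c$. This gives $c\ge1$, which settles the case $d<8$, so assume $L\ge4$. The interval $[1/d,d]$ is covered by at most $L$ intervals of the form $[t,4t)$. Choose $t$ and a set $\mathcal D\subseteq[d]$ of size $d'\ge d/L$ with $t\le t_j<4t$ for all $j\in\mathcal D$.

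Condition on $R=r$. Let $N=\sum_{j\in\mathcal D}V_j$ and $O_i=\sum_{j\in\mathcal D\cap\Gamma_i}V_j$. Hoeffding's comparison gives
\[
\E(2^{O_i}\mid V)\le(1+N/d)^{|\Gamma_i|}\le e^{2N/r}\le2^{3N/r}.
\]
So $Y=\max_iO_i-3N/r$ satisfies $\E(2^Y\mid V)\le r$. Put $y_0=3\log_2d$. The variable $(Y-y_0)_+$ is at most $2^{Y-y_0}$ and vanishes when $N=0$. Since $\P(N\ge1)\le\E N\le d^2\epsilon$, we get $\E(Y-y_0)_+\le r\epsilon$. Next,
\[
\sum_{j\in\mathcal D}W_jV_j\le\frac{3N}r+y_0\,I(1\le X\le r)+(Y-y_0)_+ .
\]
Take expectations, divide by $\epsilon$, and use \eqref{eq:eff}. For every $r\in[d]$,
\[
d'\sqrt{t/c}\ \le\ \frac{12\,td'}r+3Lr .
\]

Let $x=2\sqrt{td'/L}$, which is at most $d$ because $t\le d$ and $L\ge4$. If $x\ge1$, take $r=\lceil x\rceil\le2x$. The right-hand side is then at most $9Lx=18\sqrt{Ltd'}$, so $c\ge d'/(324L)\ge d/(18L)^2$. If $x<1$, then $1/c<4t<L/d'$, so $c>d/L^2$.
\end{proof}

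\end{document}
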